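\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tu}{\tilde u}
\newcommand{\tz}{\tilde z}
\newcommand{\ut}{\underline t}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Exact Tracking for the Heat Equation with Unknown Diffusivity\\ using Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
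The temperature at the insulated end of a rod is required to follow a reference of Gevrey order below two. The actuator, a noise-free temperature sensor and a disturbance with known Lipschitz constant $L$ are at the opposite end. For unknown diffusivity and known length, a continuous control is constructed that drives the tracking error to zero at the best possible asymptotic exponential rate. This answers a question of Guti\'errez-Oribio, Orlov, Stefanou and Plestan. If the length is uncertain too, and the derivative of the reference does not tend to zero, asymptotic tracking is possible if and only if, for each diffusivity, the admissible lengths form a discrete set. For such references and an interval of lengths, accuracy $\eps$ costs a transient of exact order $1/\eps$. A second sensor at the tracked end, used for an arbitrarily short time, removes the obstruction. The feedback is the PI law with a discontinuous integral term proposed by those authors. Their condition $\lambda_3>L$ on the discontinuous gain is shown to be insufficient, since periodic errors exist whenever $\lambda_3\le 5L/4$. For $\lambda_3>(1+\pi/2)L$, their proportional gain and any positive integral gain, global exponential convergence and finite-time sliding are proved.
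\end{abstract}

\section{INTRODUCTION}

In many diffusion processes the quantity of interest is located far from the actuator and the sensor. The controller then depends on a model to decide which boundary signal produces the desired remote response.

For the heat equation, this signal is supplied by flatness-based motion planning \cite{LMR}. Several feedback designs protect such a plant against matched disturbances. The second-order sliding-mode law of \cite{PO} uses the time derivative of the boundary temperature, and the super-twisting law of \cite{BMP} uses a spatial average of the state. The active disturbance rejection of \cite{HP} converges exponentially and relies on an inverse copy of the plant. The regulator of \cite{LFW} measures the tracking error and treats signals generated by an exosystem. As for unknown parameters, finite-time identification is combined with state feedback in \cite{KKC}, and tracking with an unknown control coefficient is studied in \cite{FD}. When the applied flux is exactly known, boundary data determine the diffusivity \cite{ZBG} or the length \cite{Ike}.

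The closest work is that of Guti\'errez-Oribio, Orlov, Stefanou and Plestan \cite{GOSP}. It measures only the temperature at the actuated end, and applies a PI law with a discontinuous integral term of gain $\lambda_3$ against disturbances with $|\dot\varphi|\le L$. Its main result \cite[Theorem 3]{GOSP} asserts global exponential tracking for $\lambda_3>L$, provided that the motion is planned with the true diffusivity $d$ and length $D$. For planning with nominal values, only a bounded error is asserted \cite[Theorem 4]{GOSP}, and the recovery of exponential convergence is posed as an open problem.

The present paper determines when the knowledge of $d$ and $D$ can be removed. References are of Gevrey order below two, $L$ is known and measurements are noise-free throughout.
\begin{enumerate}
\item The result for a known plant is corrected and sharpened. It is false for $L<\lambda_3\le 5L/4$, whatever the PI gains (Proposition \ref{prop:cycle}). For $\lambda_3>(1+\pi/2)L$, the proportional gain of \cite{GOSP} and any positive integral gain, the temperature error obeys a global exponential estimate and its boundary value vanishes in finite time (Theorem \ref{th:known}). The asymptotic rate is $\pi^2d/(4D^2)$, which is optimal for this sensor. The exact threshold for $\lambda_3$ is not determined.
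\item Exponential tracking at the same rate is obtained for unknown $d$ and known $D$, after an arbitrarily short and small probing signal. If the tracked output is recorded during the probe, $D$ may be unknown as well (Theorem \ref{th:diff}).
\item With one sensor and a reference whose derivative does not tend to zero, asymptotic tracking is possible exactly when the admissible lengths form a discrete set for each $d$. For an interval of lengths any accuracy $\eps>0$ is attainable, at the price of a transient of order $1/\eps$ that no controller avoids (Theorem \ref{th:length}).
\end{enumerate}

Section \ref{sec:problem} fixes the model and the objective. Section \ref{sec:plan} recalls the reference profile and recovers the parameters on which it depends. The three theorems are proved in Section \ref{sec:control}. Section \ref{sec:example} evaluates them on the data of \cite{GOSP}, and Section \ref{sec:concl} concludes.

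\medskip\noindent\textbf{Notation:} $\norm{\cdot}$, $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_\infty$ are the spatial $L_2$ norm, inner product and supremum norm. Further, $v^+=\max\{v,0\}$, $\ut=\min\{t,1\}$ and $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$. The positive constants $c,C$ may change from line to line. A \emph{test function} is a compactly supported function of Gevrey order $3/2$.

\section{PROBLEM STATEMENT}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
u_t=du_{xx},\qquad u_x(0,t)=0,\qquad u_x(D,t)=q(t)+\varphi(t),
\end{equation}
with unknown $u(\cdot,0)\in H^1(0,D)$ and a locally bounded control $q$. Solutions are mild, hence continuous on $[0,D]\times[0,\infty)$. The disturbance $\varphi$ is \emph{admissible} if it is Lipschitz with $|\dot\varphi|\le L$, where $L>0$ is known. The pair $(d,D)$ belongs to a known set
\[
P\subset[d_m,d_M]\times[D_m,D_M],\qquad d_m,D_m>0,
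\]
whose sections are denoted by $P_d=\{D:(d,D)\in P\}$. The measurement and the tracked output are, respectively,
\[
z(t)=u(D,t),\qquad y(t)=u(0,t).
\]
The known reference $r$ satisfies, for some $M_r,R_r>0$ and $\vartheta<2$,
\begin{equation}\label{eq:gevrey}
\sup_{t\ge0}|r^{(i)}(t)|\le M_r\,\frac{i!^{\vartheta}}{R_r^{i}},\qquad i\ge1 .
\end{equation}
Ramps and sinusoids of any frequency are included.

\begin{definition}\label{def:acc}
A \emph{controller} is a set $\mathcal K$ of pairs of signals on $[0,\infty)$, which may depend on $P$, $L$ and $r$. A closed-loop solution is a solution of \eqref{eq:plant} with $(z,q)\in\mathcal K$. The controller has \emph{accuracy $\eps\ge0$ on $P$} if, for every $(d,D)\in P$, every initial state and every admissible $\varphi$, closed-loop solutions exist and all of them satisfy $\limsup_{t\to\infty}|y(t)-r(t)|\le\eps$.
\end{definition}

This covers nonlinear, adaptive, discontinuous and infinite-dimensional feedback from $z$. The negative results hold in this generality. The controllers constructed below are causal and produce a continuous $q$.

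\section{MOTION PLANNING}\label{sec:plan}

The reference profile and the feedforward input of \cite{LMR} are
\begin{equation}\label{eq:ref}
\bar u(x,t)=\sum_{i=0}^\infty r^{(i)}(t)\frac{x^{2i}}{d^i(2i)!},\qquad \bar q(t)=\bar u_x(D,t).
\end{equation}
By \eqref{eq:gevrey}, the series can be differentiated termwise, and each derivative of $\bar u$ of positive order in $(x,t,d)$ is bounded on $[0,D_M]\times[0,\infty)\times[d_m,d_M]$. Thus $\bar u_t=d\bar u_{xx}$, $\bar u_x(0,t)=0$ and $\bar u(0,t)=r(t)$. Likewise, for a test function $\psi$,
\[
\Phi_\psi(x,t)=\sum_{i=0}^\infty \psi^{(i)}(t)\frac{x^{2i}}{(-d)^i(2i)!}
\]
solves the adjoint problem $\Phi_t=-d\Phi_{xx}$, $\Phi_x(0,t)=0$.

The parameters in \eqref{eq:ref} have to be recovered although the flux $q+\varphi$ is unknown. Fix $\kappa>0$, $p_0\in\mathbb R$ and $0<h\le1$, and apply
\begin{equation}\label{eq:probe}
q=-\kappa z+p(t),\qquad
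p(t)=\begin{cases}p_0+\sqrt{(t-h)^+},&0\le t\le2h,\\ p(2h)+e^t-e^{2h},&t>2h.\end{cases}
\end{equation}
The first stage uses the classical short-time surface response of a solid \cite{CJ}. Its square root creates a corner in $z$ that no Lipschitz disturbance can imitate. The second stage is needed only in Theorem \ref{th:length}.

\begin{lemma}\label{lem:d}
Under \eqref{eq:probe}, the following holds for every initial state and every admissible $\varphi$.
\begin{enumerate}
\item[(i)] As $\theta\downarrow0$,
\begin{equation}\label{eq:dhat}
d_\theta:=\frac{4}{\pi\theta^2}\big[z(h+\theta)-2z(h)+z(h-\theta)\big]^2=d+O(\sqrt\theta).
\end{equation}
\item[(ii)] $D$ is the smallest $x\ge0$ such that $\int z\psi\,dt=\int y\,\Phi_\psi(x,\cdot)\,dt$ for all test functions $\psi$ supported in $(0,2h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $z=z_0+H*(p+\varphi)$, where the free response $z_0$ is smooth for $t>0$. The impulse response $H$ is a series of decaying exponentials with positive coefficients, so it is positive and decreasing. It satisfies $H=H_0-\kappa H_0*H$, where the method of images gives
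\[
H_0(t)=\sqrt{\frac d{\pi t}}\sum_{n\in\mathbb Z}e^{-n^2D^2/(dt)} .
\]
Hence $H\le H_0$ and $H(t)=\sqrt{d/(\pi t)}+O(1)$ as $t\downarrow0$. The derivative of $H*(p_0+\varphi)$ is $(p_0+\varphi(0))H+H*\dot\varphi$. It is $\frac12$-H\"older near $t=h$, because increments of $H*\dot\varphi$ over a time $\theta$ are at most $2L\int_0^\theta H$. So $z_0+H*(p_0+\varphi)$ contributes $O(\theta^{3/2})$ to the bracket in \eqref{eq:dhat}. The square root contributes
\[
\int_0^\theta H(s)\sqrt{\theta-s}\,ds=\tfrac12\sqrt{\pi d}\,\theta+O(\theta^{3/2}).
\]

(ii) The function $x\mapsto\int u(x,t)\psi(t)\,dt$ has the derivative $(-d)^{-i}\int u\,\psi^{(i)}dt$ of order $2i$, and its odd derivatives vanish at $0$. The Gevrey bounds make the Taylor remainder tend to zero. Therefore
\[
\int u(x,t)\psi(t)\,dt=\int y(t)\Phi_\psi(x,t)\,dt,\qquad 0\le x\le D,
\]
and $x=D$ has the stated property. If some $x<D$ had it, $z$ would equal the smooth function $u(x,\cdot)$ on $(0,2h)$, contrary to (i).
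\end{proof}

Without access to $y$, the length can still be enclosed in a shrinking set. The tool is a modulating-function residual with a threshold for the disturbance, an idea used for fault detection by Fischer and Deutscher \cite{FiD}. Fix a nonzero test function $\psi\ge0$ supported in $[-1,0]$. Put $\Phi=\Phi_{\dot\psi}$, and let $B$ be the maximum of $|\Phi|$ on $[0,D_M]\times[-1,0]$. Once $d$ is known, the following are available at each integer time $n\ge3$:
\begin{align*}
\varrho_n(x)&=\int_{-1}^0\big[\Phi(x,s)q(n+s)-\Phi_x(x,s)z(n+s)\big]ds,\\
\mathcal C_n&=\{x\in[D_m,D_M]:|\varrho_n(x)|\le BL\}.
\end{align*}

\begin{lemma}\label{lem:D}
Under \eqref{eq:probe}, $D\in\mathcal C_n$ and $\operatorname{diam}\mathcal C_n\le Ce^{-n}$ for all $n\ge3$. The constant may depend on the plant, the initial state and $\varphi(0)$.
\end{lemma}

\begin{proof}
Integrating $\frac{\mathrm d}{\mathrm ds}\int_0^Du(x,n+s)\Phi(x,s)\,dx$ over $[-1,0]$ gives
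\[
\varrho_n(D)=-\int_{-1}^0\Phi(D,s)\varphi(n+s)\,ds .
\]
Since $\int\Phi(D,s)\,ds=0$, the value $\varphi(n)$ can be subtracted from $\varphi(n+s)$. Thus $|\varrho_n(D)|\le BL$.

Choose $A>0$ such that $Ae^t\cosh(x/\sqrt d)$ satisfies $u_x+\kappa u=e^t$ at $x=D$. Its difference with $u$ has the Robin datum $p+\varphi-e^t=O(1+t)$. By the maximum principle,
\begin{equation}\label{eq:growth}
u(x,t)=Ae^t\cosh\frac x{\sqrt d}+O(1+t),\qquad q(t)=\frac{A}{\sqrt d}\,e^t\sinh\frac D{\sqrt d}+O(1+t).
\end{equation}
With $\psi_*=\int\psi e^s ds>0$, integration by parts yields $\int\Phi(x,s)e^sds=-\psi_*\cosh(x/\sqrt d)$. Consequently,
\[
\varrho_n(x)=\frac{A\psi_*}{\sqrt d}\,e^n\sinh\frac{x-D}{\sqrt d}+O(n)\qquad\text{in }C^1[0,D_M].
\]
Hence $\varrho_n'\ge ce^n$ for large $n$, which bounds the diameter.
\end{proof}

\section{TRACKING CONTROL DESIGN}\label{sec:control}

Put $\tu=u-\bar u$ and $\tz=z-\bar u(D,\cdot)$. The controller of \cite{GOSP} is
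\begin{equation}\label{eq:ctrl}
q=\bar q-\kappa\tz+\nu,\qquad \dot\nu=-\lambda_2\tz-\lambda_3\sigma,\qquad \kappa=\lambda_1/D_n,
\end{equation}
where $D_n>0$ is a nominal length. It is understood in the Filippov sense: $\sigma$ is measurable, $|\sigma|\le1$, and $\sigma=\sign\tz$ almost everywhere on $\{\tz\ne0\}$. The gains will be chosen according to
\begin{equation}\label{eq:gains}
\lambda_1\ge\frac{D_n}{D_m},\qquad\lambda_2>0,\qquad\lambda_3>\Big(1+\frac\pi2\Big)L .
\end{equation}
Define
\[
\delta=q+\varphi-\bar q+\kappa\tz,\qquad \Gamma(t)=\big(\norm{\tu(\cdot,t)}^2+\delta(t)^2\big)^{1/2},\qquad \mu=\frac{\pi^2d}{4D^2}.
\]
Under \eqref{eq:ctrl}, $\delta=\nu+\varphi$ is the uncompensated part of the disturbance.

\subsection{Tracking under disturbances}

In this subsection $d$ and $D$ are known. After $x,t,\delta$ are replaced by $x/D$, $dt/D^2$, $D\delta$, the error dynamics become
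\begin{equation}\label{eq:err}
\begin{gathered}
\tu_t=\tu_{xx},\qquad\tu_x(0,t)=0,\qquad\tu_x(1,t)+a\tz=\delta,\qquad\tz=\tu(1,t),\\
\dot\delta=-f,\qquad f=b\tz+\lambda\sigma-w,\qquad|w|\le\ell .
\end{gathered}
\end{equation}
Here $a=\kappa D$ and $(b,\lambda,w,\ell)=(D^3/d)(\lambda_2,\lambda_3,\dot\varphi,L)$. Condition \eqref{eq:gains} implies $a\ge1$, $b>0$ and $\lambda>(1+\pi/2)\ell$. The proofs of this subsection use these variables.

Two eigenbases are needed. The form $Q(v)=\norm{v_x}^2+av(1)^2$ is equivalent to the squared $H^1$ norm. Its eigenvalues $\beta_k$, $k\ge0$, are of order $(k+1)^2$, and its orthonormal eigenfunctions satisfy $|\phi_k|\le\sqrt2$. The heat semigroup $S(t)$ with boundary conditions $v_x(0)=v(1)=0$ has the eigenfunctions $\sqrt2\cos\sqrt{\mu_k}x$, where $\mu_k=(k+\frac12)^2\pi^2$. It satisfies
\begin{gather}
\norm{S(t)v}+\ut^{1/4}\norm{S(t)v}_\infty+\ut^{3/4}\abs{(S(t)v)_x(1)}\le Ce^{-\mu_0t}\norm v,\label{eq:S1}\\
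\norm{v-S(t)v}^2\le C\big(\sqrt t\,v(1)^2+t\norm{v_x}^2\big)\le C\big(\norm v\sqrt{tQ(v)}+tQ(v)\big).\label{eq:S2}
\end{gather}
Indeed, \eqref{eq:S1} is the Cauchy--Schwarz inequality in the eigenfunction expansion. For \eqref{eq:S2}, write the $k$th coefficient of $v\in H^1$ as $\sqrt{2/\mu_k}\,[(-1)^kv(1)-\langle v_x,\sin\sqrt{\mu_k}x\rangle]$. The numbers $(1-e^{-\mu_kt})^2/\mu_k$ are at most $t$, their sum is at most $C\sqrt t$, and $v(1)^2\le C\norm v\sqrt{Q(v)}$.

The transfer function from $\delta$ to $\tz$ is $1/Z$, where
\begin{equation}\label{eq:Z}
Z(s)=a+\sqrt s\tanh\sqrt s=a+\sum_{k\ge0}\frac{2s}{s+\mu_k},\qquad\frac1{Z(s)}=\sum_{k\ge0}\frac{\phi_k(1)^2}{s+\beta_k}.
\end{equation}

Next, the solutions are estimated for short times. The coefficients $u_k=\langle\tu,\phi_k\rangle$ and $v_k=\dot u_k$ are
\begin{align*}
u_k(t)&=e^{-\beta_kt}u_k(0)+\phi_k(1)\int_0^te^{-\beta_k(t-s)}\delta(s)\,ds,\\
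v_k(t)&=e^{-\beta_kt}\big[\phi_k(1)\delta(0)-\beta_ku_k(0)\big]-\phi_k(1)\int_0^te^{-\beta_k(t-s)}f(s)\,ds .
\end{align*}
Since $\sum_ke^{-\beta_kt}\le Ct^{-1/2}$, the first line gives
\[
\norm\tu_\infty\le Ct^{-1/4}\Gamma(0)+C\int_0^t(t-s)^{-1/2}|\delta(s)|\,ds .
\]
Insert this in $|\dot\delta|\le b|\tz|+\lambda+\ell$. On any bounded interval $0<t\le T$, Gronwall's lemma yields
\begin{equation}\label{eq:delta}
|\delta(t)|\le C_T(\Gamma(0)+t),\qquad|f(t)|\le C_T(1+t^{-1/4}\Gamma(0)).
\end{equation}
Put $\mathcal N(t)=\norm\tu+\ut^{1/4}\norm\tu_\infty+\ut^{3/4}|\delta|$. Substituting \eqref{eq:delta} in both lines, and using $(\sum_ke^{-2\beta_kt})^{1/2}\le Ct^{-1/4}$, one obtains
\begin{equation}\label{eq:short}
\mathcal N(t)+t\norm{\tu_t}\le C_T\big(\Gamma(0)+t^{7/4}\big),\qquad 0<t\le T.
\end{equation}
In particular, from any $t_0>0$ on, $v=\tu_t$ is the variational solution of
\begin{equation}\label{eq:v}
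v_t=v_{xx},\qquad v_x(0,t)=0,\qquad v_x(1,t)+av(1,t)=-f,\qquad\dot\tz=v(1,t).
\end{equation}
That is, $v$ is continuous with values in $L_2$, and $v$, $v_t$ are locally square integrable with values in $H^1$ and its dual. The passage to $\tu_t$ and the energy
\[
E=\tfrac12\norm v^2+\tfrac b2\tz^2+\lambda|\tz|
\]
follow \cite{PO}. As $\dot\tz=0$ almost everywhere on $\{\tz=0\}$,
\begin{equation}\label{eq:Edot}
\dot E=-Q(v)+w\dot\tz .
\end{equation}
In \cite{PO} a term of the last kind is dominated by feeding back $\sign\dot\tz$. Here it has to be absorbed by diffusion, over each excursion of $\tz$ from zero.

\begin{lemma}\label{lem:exc}
Let $a\ge1$ and $m>0$. Let \eqref{eq:v} hold on an interval $I$ of length $T<\infty$ on which $f\ge m$ throughout or $f\le-m$ throughout, and put $J=\int_IQ(v)\,dt$. Then $J\ge cm^2\min\{T,T^{3/2}\}$, where $c$ depends only on $a$. If $\tz$ vanishes at both ends of $I$, then also
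\begin{equation}\label{eq:exc}
m\int_I|\dot\tz|\,dt\le\frac\pi2\,J .
\end{equation}
\end{lemma}

\begin{proof}
For $\omega>0$ and $\xi=\sqrt{2\omega}$, one has $\im Z(i\omega)\ge0$ and
\[
\re Z(i\omega)-\im Z(i\omega)=a-\frac{\xi\sin\xi}{\cosh\xi+\cos\xi}\ge0,
\]
because $\cosh\xi+\cos\xi\ge2+\xi^4/12\ge\xi$. Therefore
\begin{equation}\label{eq:phase}
\re Z(i\omega)\,\re\frac1{Z(i\omega)}=\cos^2\arg Z(i\omega)\ge\frac12 .
\end{equation}
Take $I=(0,T)$, $\omega_n=n\pi/T$ and $s_n=\sqrt{2/T}\sin\omega_nt$ for $n\ge1$. For any real $\beta$, the functions $\beta s_n-\dot s_n$ are orthogonal in $L_2(I)$, with squared norms $\beta^2+\omega_n^2$.

From $\dot v_k+\beta_kv_k=-\phi_k(1)f$ it follows that $\int_Iv_k(\beta_ks_1-\dot s_1)=-\phi_k(1)\int_Ifs_1$. The Cauchy--Schwarz inequality and \eqref{eq:Z} give
\begin{equation}\label{eq:J1}
J=\sum_k\beta_k\int_Iv_k^2\ge\Big(\int_Ifs_1\Big)^2\sum_k\frac{\beta_k\phi_k(1)^2}{\beta_k^2+\omega_1^2}\ge\frac{8m^2T}{\pi^2}\re\frac1{Z(i\omega_1)} .
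\end{equation}
Together with \eqref{eq:phase} and $|Z(i\omega)|\le C(1+\sqrt\omega)$, this proves the first claim.

Now let $\chi_k=(-1)^k\sqrt2\sin\sqrt{\mu_k}x$ and $X_k=\langle v_x,\chi_k\rangle=\sqrt2\,\dot\tz-\langle v,\chi_k'\rangle$. Since $\chi_k'(1)=0$, testing \eqref{eq:v} with $\chi_k'$ shows that $\langle v,\chi_k'\rangle$ has the time derivative $\mu_kX_k$. Hence
\[
\int_IX_k(\mu_ks_n-\dot s_n)=-\sqrt2\,\omega_ng_n,\qquad g_n=\sqrt{2/T}\int_I\dot\tz\cos\omega_nt\,dt .
\]
If $\tz$ vanishes at both ends, then $\dot\tz$ has zero mean and $\sum_{n\ge1}g_n^2=\int_I\dot\tz^2$. By Bessel's inequality,
\[
\int_IX_k^2\ge\sum_{n\ge1}\frac{2\omega_n^2g_n^2}{\mu_k^2+\omega_n^2}\ge\frac{2\omega_1^2}{\mu_k^2+\omega_1^2}\int_I\dot\tz^2 .
\]
The $\chi_k$ are orthonormal. Summing over $k$ and adding $a\int_I\dot\tz^2$ yields
\begin{equation}\label{eq:J2}
J\ge\re Z(i\omega_1)\int_I\dot\tz^2\ge\frac{\re Z(i\omega_1)}T\Big(\int_I|\dot\tz|\Big)^2 .
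\end{equation}
The product of \eqref{eq:J1} and \eqref{eq:J2}, combined with \eqref{eq:phase}, gives \eqref{eq:exc}.
\end{proof}

The energy $E$ need not vanish in finite time, because heat remains inside the rod. The next proof repeatedly removes this part of the state and charges its boundary flux to the disturbance.

\begin{lemma}\label{lem:ft}
Let \eqref{eq:gains} hold. For each $\bar E>0$ there is $C$ such that $E(t_0)\le E_0$, with $0<E_0\le\bar E$, implies $\tz(t)=0$ for all $t\ge t_0+CE_0^{2/3}$.
\end{lemma}

\begin{proof}
Choose $\ell'>\ell$ with $\lambda>(1+\pi/2)\ell'$ and put $m=\lambda-\ell'$, so that $\pi\ell'/(2m)<1$.

\emph{Step 1.} It is first shown that any solution $(v,\tz)$ of \eqref{eq:v} on $[t_0,\infty)$, with $f=b\tz+\lambda\sigma-w$ and $|w|\le\ell'$, satisfies
\begin{equation}\label{eq:apriori}
E(t)+\int_{t_0}^t\big(Q(v)+|\dot\tz|\big)\le C_1E(t_0),\qquad t\ge t_0 .
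\end{equation}
Note that $f\sign\tz\ge m$ where $\tz\neq0$. Suppose that $\tz>0$ on $(s,t)$. Testing \eqref{eq:v} with $v^+$ gives $m\int_s^t(\dot\tz)^+\le\frac12\norm{v(\cdot,s)}^2$. Thus
\[
\int_s^t|\dot\tz|\le2\int_s^t(\dot\tz)^++\tz(s)\le CE(s),
\]
and \eqref{eq:Edot} gives a bound of the form \eqref{eq:apriori} on $[s,t]$. The case $\tz<0$ is symmetric.

Suppose instead that $\tz(s)=\tz(t)=0$. Summing \eqref{eq:exc} over the components of $\{\tz\ne0\}\cap(s,t)$, and using \eqref{eq:Edot}, one finds
\[
\int_s^t|\dot\tz|\le\frac\pi{2m}\int_s^tQ(v),\qquad E(t)+\Big(1-\frac{\pi\ell'}{2m}\Big)\int_s^tQ(v)\le E(s).
\]
Every $[t_0,t]$ splits into at most three intervals of these kinds, which proves \eqref{eq:apriori}. If $E(t_0)\le\bar E$, the first claim of Lemma \ref{lem:exc} also shows that an interval free of zeros of $\tz$ has length at most $C_2E(t_0)^{2/3}$.

\emph{Step 2.} Put $E_j=8^{-j}E_0$ and $h_j=2^{-j}KE_0^{2/3}$, where $K>C_2$ is fixed below. Times $t_j$ and solutions $(v^j,\tz)$ of \eqref{eq:v} on $[t_j,\infty)$ will be constructed. They have the same $\tz$ and $\sigma$, disturbances $|w_j|\le\ell'$, and energy at most $E_j$ at time $t_j$. Start with $v^0=v$ and $w_0=w$.

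Given stage $j$, consider $N$ consecutive intervals of length $h_j$ starting at $t_j$. By Step 1, on one of them the integral of $Q(v^j)+|\dot\tz|$ is at most $C_1E_j/N$. This interval contains a zero of $\tz$, since $h_j>C_2E_j^{2/3}$. It therefore contains a time $t_{j+1}$ at which
\[
|\tz|\le C_1E_j/N,\qquad h_jQ(v^j)\le C_1E_j/N,\qquad\|v^j\|^2\le2C_1E_j .
\]
For $t\ge t_{j+1}$ define
\[
V(\cdot,t)=S(t-t_{j+1}+h_j)\,v^j(\cdot,t_{j+1}),\qquad v^{j+1}=v^j-V,\qquad w_{j+1}=w_j-V_x(1,\cdot).
\]
As $V(1,t)=0$, the pair $(v^{j+1},\tz)$ solves \eqref{eq:v} with the disturbance $w_{j+1}$. By \eqref{eq:S2}, its energy at $t_{j+1}$ is at most $CN^{-1/2}E_j$, with $C$ independent of $j$, $K$ and $N$. Fix $N$ so that this is at most $E_{j+1}$. By \eqref{eq:S1},
\[
|V_x(1,t)|\le Ch_j^{-3/4}E_j^{1/2}=CK^{-3/4}2^{-3j/4}.
\]
Fix $K$ so that these bounds add up to at most $\ell'-\ell$. Then $|w_{j+1}|\le\ell'$, and the induction is closed.

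All $t_j$ are at most $t_0+2NKE_0^{2/3}$. After that time \eqref{eq:apriori} gives $\lambda|\tz|\le C_1E_j$ for every $j$, so $\tz=0$.
\end{proof}

\begin{theorem}\label{th:known}
Let the controller \eqref{eq:ctrl} use the true $d,D$ and the gains \eqref{eq:gains}. For all initial data and all admissible disturbances, closed-loop solutions exist on $[0,\infty)$. There are $C,\alpha>0$, depending only on $d,D,L$ and the gains, such that each solution satisfies
\begin{gather}
\norm{\tu(\cdot,t)}+\ut^{1/4}\norm{\tu(\cdot,t)}_\infty+\ut^{3/4}|\delta(t)|\le Ce^{-\alpha t}\,\Gamma(0),\qquad t\ge0,\label{eq:ges}\\
\tz(t)=0\qquad\text{for }t\ge C\ln\big(1+\Gamma(0)^{4/7}\big),\label{eq:slide}\\
\norm{\tu(\cdot,t)}_\infty+|\nu(t)+\varphi(t)|=O(e^{-\mu t})\qquad\text{as }t\to\infty.\label{eq:rate}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Existence.} System \eqref{eq:err} is linear in the input $\eta=w-\lambda\sigma$. Thus $\tz=\tz_0+H_1*\eta$, with a continuous free response $\tz_0$ and a continuous impulse response $H_1$. With $\sigma$ replaced by $\sigma_n=\tanh(n\tz_n)$, this Volterra equation has a Lipschitz nonlinearity, hence a global solution $\tz_n$. Along a subsequence, $\sigma_n$ converges weakly$^*$ in $L_\infty(0,\infty)$ to some $\sigma$ with $|\sigma|\le1$. Then $\tz_n$ converges pointwise to the corresponding output $\tz$. Where $\tz\ne0$, $\sigma_n\to\sign\tz$ pointwise, so the limit is a solution.

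\emph{Bounded data.} Let $\Gamma(0)\le\gamma$ with $0<\gamma\le\bar\Gamma$, and let the constants depend on $\bar\Gamma$. At $t_0=\gamma^{4/7}$, estimate \eqref{eq:short} gives $E(t_0)\le Ct_0^{3/2}$. By Lemma \ref{lem:ft}, $\tz=0$ from $t_1=C\gamma^{4/7}$ on. On $(0,2t_1]$, \eqref{eq:short} gives $\mathcal N\le C\gamma$. For $t>t_1$ one has $\tu(\cdot,t)=S(t-t_1)\tu(\cdot,t_1)$ and $\delta=\tu_x(1,t)$. Applying \eqref{eq:S1} for $t\ge2t_1$, one concludes that
\begin{equation}\label{eq:local}
\mathcal N(t)\le C\gamma e^{-\mu_0t},\qquad t\ge0.
\end{equation}
The rate $\mu_0$ is $\mu$ in the original time. This proves the theorem for $\Gamma(0)\le1$.

\emph{Large data.} Let $\bar m=\int_0^1\tu\,dx$ and $W=\frac12\norm\tu^2+\frac1{2b}\delta^2-\theta\delta\bar m$. Then
\[
\dot W=-Q(\tu)-\theta\delta^2+\theta\tz(a\delta+b\bar m)+\eta(\delta/b-\theta\bar m).
\]
Here $\tz^2+\norm{\tu}^2\le CQ(\tu)$ and $|\eta|\le\lambda+\ell$. For small $\theta>0$, $W$ is equivalent to $\Gamma^2$ and $\dot W\le-2\alpha W+C$ with some $\alpha\in(0,\mu_0]$. Hence $\Gamma(t)\le C_3(e^{-\alpha t}\Gamma(0)+1)$.

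If $\Gamma(0)>1$, put $t_*=\alpha^{-1}\ln\Gamma(0)$. On $[0,t_*+1]$ one has $1\le Ce^{-\alpha t}\Gamma(0)$, so \eqref{eq:short}, restarted at time $(t-1)^+$, proves \eqref{eq:ges} there. Since $\Gamma(t_*)\le2C_3$, the case of bounded data applies from $t_*$ on. It gives \eqref{eq:ges} for $t\ge t_*+1$, as well as \eqref{eq:slide} and \eqref{eq:rate}.
\end{proof}

\begin{remark}\label{rem:rate}
No controller of Definition \ref{def:acc} guarantees $y-r=o(e^{-\mu t})$. If $u$ is a closed-loop solution with $\varphi=0$, then $u+\eps e^{-\mu t}\cos\frac{\pi x}{2D}$ has the same $z$ and $q$ under the disturbance $-\frac{\pi\eps}{2D}e^{-\mu t}$, which is admissible for small $\eps$. The two outputs differ by $\eps e^{-\mu t}$.
\end{remark}

\begin{remark}
By \eqref{eq:delta} and \eqref{eq:ges}, $|\delta|\le C(\Gamma(0)+\Gamma(0)^{4/7})$, so the origin is Lyapunov stable in the norm $\Gamma$. The weight on $\delta$ in \eqref{eq:ges} cannot be omitted. Indeed, for $w=0$ and small $\eps$, the modes $k$ and $2k$ of $S$ form a solution with $\tz=0$ and $\delta=\eps(e^{-\mu_kt}-e^{-\mu_{2k}t})$. It has $\Gamma(0)\le C\eps/k$ and $\max\delta\ge c\eps$.
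\end{remark}

The bound on $\lambda_3$ in \eqref{eq:gains} is more demanding than the bound $\lambda_3>L$ of \cite[Theorem 3]{GOSP}. The proof given there estimates $-\tz\delta$ from above by $-\frac12(\tz^2+\delta^2)$, which is not valid. The statement itself fails as well.

\begin{proposition}\label{prop:cycle}
Let $\lambda_1,\lambda_2>0$ and $0<\lambda_3\le5L/4$. Then, for suitable admissible disturbances, the error dynamics have nonzero periodic solutions of arbitrarily small amplitude.
\end{proposition}

\begin{proof}
The transfer function from $\eta=w-\lambda\sigma$ to $\tz$ is $1/(sZ(s)+b)$, which is asymptotic to $s^{-3/2}$ on the imaginary axis. Let $\tau=t/T$ and $\Pi(\tau)=\sign\sin\pi\tau$. By Fourier series, the periodic response to $\eta=-\Pi(\tau)$ is $\frac4\pi(T/\pi)^{3/2}R_T(\tau)$, where $R_T(\tau+1)=-R_T(\tau)$ and
\[
R_T(\tau)\to R(\tau)=\sum_{n=1,3,5,\dots}n^{-5/2}\sin\Big(n\pi\tau+\frac\pi4\Big)\qquad\text{in }C^1\text{ as }T\downarrow0 .
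\]
One has
\begin{align*}
0<R(0)&\le2^{-1/2}\big(1+3^{-5/2}+5^{-5/2}+\tfrac13\,6^{-3/2}\big)<0.782,\\
R(\tfrac14)&=1-5^{-5/2}+9^{-5/2}-\dots>0.982 .
\end{align*}
Hence $\rho_T=R_T(0)/R_T(\frac14)$ tends to some $\rho\in(0,\frac45)$, and $w=\rho_T\lambda\Pi(\tau+\frac14)$ satisfies $|w|\le\ell$ for small $T$. With this $w$ and $\sigma=\Pi(\tau)$, the periodic output $\tz$ is a positive multiple of
\[
Y_T(\tau)=R_T(\tau)-\rho_TR_T(\tau+\tfrac14),\qquad Y_T(0)=Y_T(1)=0 .
\]
It remains to check that $Y_T>0$ on $(0,1)$, for then $\sigma=\sign\tz$.

Let $\Psi(\tau)=\sum_{j\ge0}(-1)^j(\tau+j)^{-1/2}$ on $(0,1)$, extended by $\Psi(\tau+1)=-\Psi(\tau)$. For odd $n>0$,
\[
\int_0^1\Psi e^{-in\pi\tau}d\tau=\int_0^\infty\tau^{-1/2}e^{-in\pi\tau}d\tau=n^{-1/2}e^{-i\pi/4},
\]
so $R''=-\frac{\pi^2}2\Psi$. The function $\Psi$ is positive and decreasing on $(0,1)$, and negative on $(1,2)$. Thus the limit $Y$ of $Y_T$ has $Y''=-\frac{\pi^2}2[\Psi(\tau)-\rho\Psi(\tau+\frac14)]<0$ almost everywhere on $(0,1)$. Consequently $Y>0$ on $(0,1)$ and $Y'(0)>0>Y'(1)$. Convergence in $C^1$ transfers the positivity to $Y_T$ for small $T$. The corresponding periodic state has $\Gamma=O(T)$.
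\end{proof}

\subsection{Tracking under uncertain motion planning}

The gains \eqref{eq:gains} do not involve $d$. The unknown parameters enter only through the planned signals, and Lemma \ref{lem:d} supplies them.

\begin{theorem}\label{th:diff}
Let \eqref{eq:gains} hold and let $d$ be unknown. Assume that either $D$ is known, or $y$ is recorded on $[0,2h]$. Apply \eqref{eq:probe} on $[0,2h]$. Afterwards apply \eqref{eq:ctrl} with the parameters given by Lemma \ref{lem:d}, choosing $\nu(2h)$ so that $q$ is continuous. Then, for all initial states and admissible disturbances, solutions exist on $[0,\infty)$ and all of them satisfy
\begin{equation}\label{eq:main}
\norm{\tu(\cdot,t)}\le Ce^{-\alpha t}\big(\Gamma(0)+\sqrt h\big),\qquad t\ge0 .
\end{equation}
Here $\tu$ is the deviation from the profile of the true plant, and $C,\alpha>0$ do not depend on $h\in(0,1]$, the initial data or $\varphi$. Moreover, $\tz$ vanishes after a finite time and \eqref{eq:rate} holds. In particular, $y(t)-r(t)=O(e^{-\mu t})$.
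\end{theorem}

\begin{proof}
By Lemma \ref{lem:d}, the true $d$ and $D$ are available at time $2h$. On $[0,2h]$, the error solves the heat equation with $\tu_x(0,t)=0$ and $\tu_x(D,t)+\kappa\tz=\delta$, where
\[
\delta=p+\varphi-\bar q-\kappa\bar u(D,\cdot).
\]
The last three terms are Lipschitz, so $|\delta(t)-\delta(0)|\le C\sqrt h$. The formula for $u_k$ then gives $\Gamma(t)\le C(\Gamma(0)+\sqrt h)$ on $[0,2h]$, and $\tu(\cdot,2h)\in H^1$. Since $q$ is continuous at $2h$, so is $\delta$. Theorem \ref{th:known}, started at $2h$, completes the proof.
\end{proof}

In contrast with an input-to-state estimate, \eqref{eq:main} leaves no residual error. Approximate parameter values are covered by the next lemma.

\begin{lemma}\label{lem:mis}
Let \eqref{eq:gains} hold. There are $\Delta_0,C_0>0$, depending only on $r,L,\lambda_3$ and the rectangle $[d_m,d_M]\times[D_m,D_M]$, with the following property. Let \eqref{eq:ctrl} be planned with a point $(\hat d,\hat D)$ of the rectangle such that $\Delta=|\hat d-d|+|\hat D-D|\le\Delta_0$. Then there is a function $U$ with $\norm{U}_\infty+|U_x(D,t)|\le C_0\Delta$ such that Theorem \ref{th:known} applies to $u-\bar u-U$, with a modified disturbance and constants independent of $(\hat d,\hat D)$. In particular, $\limsup_{t\to\infty}|y-r|\le C_0\Delta$.
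\end{lemma}

\begin{proof}
Let $g$ and $g_1$ be the planned minus the true values of $\bar u(D,\cdot)$ and $\bar q$. These functions and their first two derivatives are bounded by $C\Delta$. Extend $g$ to $\mathbb R$ with bounds of the same form. In the normalized variables, put
\[
U(\cdot,t)=g(t)-\int_0^\infty\dot g(t-s)\,S(s)1\,ds .
\]
This solves the heat equation with zero flux at the left end and the value $g$ at the right end. By \eqref{eq:S1}, in the original variables $U$, $U_x(D,\cdot)$ and $U_{xt}(D,\cdot)$ are bounded by $C\Delta$, uniformly over the rectangle. Now $u-\bar u-U$ obeys the error dynamics with the disturbance $\varphi+g_1-U_x(D,\cdot)$, whose Lipschitz constant is at most $L+C\Delta_0$. Choose $\Delta_0$ so that \eqref{eq:gains} still holds for this constant.
\end{proof}

\begin{remark}
The limit in \eqref{eq:dhat} requires exact data. If the three samples carry errors of size $\eps$, the choice $\theta=\eps^{2/3}$ gives $d_\theta=d+O(\eps^{1/3})$. For known $D$ and exact feedback afterwards, Lemma \ref{lem:mis} then bounds the residual tracking error by $O(\eps^{1/3})$.
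\end{remark}

\subsection{Tracking under uncertain length}

From now on only $z$ is measured. A change of length affects $z$ through a smoothing operator, and a Lipschitz disturbance can therefore conceal it.

\begin{lemma}\label{lem:twin}
Assume that $\dot r(t)\not\to0$ as $t\to\infty$, and fix $(d,D)$. There are $c_1,c_2>0$ with the following property. Let $q,z,y$ be the signals of any solution of \eqref{eq:plant} with zero initial state, $\varphi=0$ and $M=\sup_t|y-r|<\infty$. If $|D'-D|\le c_1/(1+M)$, then the plant $(d,D')$, started from zero under the same $q$ and a suitable admissible disturbance, produces the same $z$. Its output $y'$ satisfies
\begin{equation}\label{eq:twin}
\limsup_{t\to\infty}|y-r|+\limsup_{t\to\infty}|y'-r|\ge c_2|D'-D| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=D'-D$ with $0<|\Delta|\le D/4$, and let $\zeta=\sqrt{s/d}$. Define kernels through their Laplace transforms
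\[
\hat F_\Delta=\frac{\zeta\sinh\zeta\Delta}{\Delta\cosh\zeta D'},\qquad
\hat G=\frac1{\cosh\zeta D},\qquad
\hat K_\Delta=\frac1{s\Delta}\Big(\frac1{\cosh\zeta D'}-\frac1{\cosh\zeta D}\Big).
\]
These functions extend continuously to $\Delta=0$. On some half-plane $\re s>-c$ they are holomorphic and bounded by $Ce^{-c\sqrt{|s|}}$, uniformly in $\Delta$. By Laplace inversion, the kernels are smooth, vanish for $t\le0$, and decay exponentially together with their derivatives, uniformly in $\Delta$. Moreover, $K_\Delta\to K_0$ in $L_1$.

Apply the disturbance $\varphi'=\Delta\,F_\Delta*y$ to the plant $(d,D')$. For the original plant, $\hat q=\zeta\sinh(\zeta D)\hat y$ and $\hat z=\cosh(\zeta D)\hat y$. The addition formula gives
\[
\hat q+\hat\varphi'=\zeta\tanh(\zeta D')\,\hat z .
\]
Thus the second plant has the measurement $z$ and the output $\hat y'=\hat z/\cosh\zeta D'$. It follows that
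\begin{equation}\label{eq:conv}
G*(y'-y)=\Delta\,\dot K_\Delta*y=\Delta\big[\dot K_\Delta*(y-r)+K_\Delta*\dot r+r(0)K_\Delta\big].
\end{equation}
No growth condition on $q$ is needed here: by causality, $q$ may be truncated after any given time before transforms are taken. Similarly,
\[
\dot\varphi'=\Delta\big[\dot F_\Delta*(y-r)+F_\Delta*\dot r+r(0)F_\Delta\big],
\]
so $|\dot\varphi'|\le C|\Delta|(1+M)\le L$ if $c_1$ is small.

The Wiener--Pitt theorem \cite[Theorem 9.7]{Rud} states the following. If $K\in L_1(\mathbb R)$ has a nowhere vanishing Fourier transform, $g$ is bounded and slowly oscillating, and $K*g\to0$ at infinity, then $g\to0$ at infinity. The function
\[
\hat K_0=-\frac{\sinh\zeta D}{d\,\zeta\cosh^2\zeta D}
\]
has no zeros on the imaginary axis. By \eqref{eq:gevrey}, $\dot r$, extended by zero, is bounded and slowly oscillating. Hence $\limsup|K_0*\dot r|>0$, and $\limsup|K_\Delta*\dot r|\ge c$ for all small $\Delta$. Write $y'-y=(y'-r)-(y-r)$ in \eqref{eq:conv} and take upper limits. This gives \eqref{eq:twin}, after decreasing $c_1$ if necessary.
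\end{proof}

\begin{theorem}\label{th:length}
Let $r$ satisfy \eqref{eq:gevrey} and $\dot r(t)\not\to0$ as $t\to\infty$.
\begin{enumerate}
\item[(i)] A controller with accuracy $0$ on $P$ exists if and only if, for every $d$, all points of $P_d$ are isolated in $P_d$. For closed $P$, this means that every $P_d$ is finite. When the condition holds, a causal controller with continuous $q$ achieves \eqref{eq:rate}.
\item[(ii)] For every $P$ and $\eps\in(0,1]$, a causal controller with continuous $q$ has accuracy $\eps$ on $P$ and ensures $\sup_t|y-r|\le C/\eps$. The constant may depend on the plant, the initial state and $\varphi(0)$, but not on $\eps$.
\item[(iii)] Let $D$ belong to a nondegenerate interval contained in $P_d$. There is $c>0$ such that every controller with accuracy $\eps>0$ on $P$ yields $\sup_t|y-r|\ge c/\eps-1$ for the undisturbed plant $(d,D)$ started from zero.
\end{enumerate}
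\end{theorem}

\begin{proof}
(i) Suppose that all points of all sections are isolated. Choose gains as in \eqref{eq:gains}, apply \eqref{eq:probe}, and obtain $d$ from \eqref{eq:dhat}. Continue until the first integer $n\ge3$ for which $\mathcal C_n\cap P_d$ is a single point. By Lemma \ref{lem:D}, such an $n$ exists and the point is $D$. Then switch to \eqref{eq:ctrl}, choosing $\nu(n)$ so that $q$ is continuous, and apply Theorem \ref{th:known}.

Conversely, let a controller have accuracy $0$, and let $D\in P_d$ not be isolated. Take a closed-loop solution for $(d,D)$ with zero initial state and $\varphi=0$. It has $M<\infty$. Choose $D'\in P_d$ with $0<|D'-D|\le c_1/(1+M)$. The solution provided by Lemma \ref{lem:twin} has the same pair $(z,q)$, so it is a closed-loop solution for $(d,D')$. Both upper limits in \eqref{eq:twin} are then zero, a contradiction.

(ii) Proceed as above, but stop at the first $n\ge3$ with $\operatorname{diam}\mathcal C_n\le\min\{\Delta_0,\eps/C_0\}$. Plan with $d$ and $\hat D=\min\mathcal C_n$. Lemma \ref{lem:mis} gives the accuracy $\eps$, and Lemma \ref{lem:D} gives $e^n\le C/\eps$.

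By \eqref{eq:growth}, $|y-r|\le Ce^n$ on $[0,n]$. At time $n$, the supremum norm of $u-\bar u-U$ and the associated $\delta$ are also at most $Ce^n$. This bound persists on $[n,n+1]$ by \eqref{eq:delta} and the maximum principle, and afterwards by \eqref{eq:ges}.

(iii) Decrease $c_1$ below half the length of the interval. For any closed-loop solution of the undisturbed plant started from zero, there is then $D'\in P_d$ with $|D'-D|=c_1/(1+M)$. As in (i), \eqref{eq:twin} gives $2\eps\ge c_1c_2/(1+M)$.
\end{proof}

\section{EXAMPLE}\label{sec:example}

The simulation study of \cite{GOSP} uses $d=0.05$, $D=10$, $D_n=9$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,10,2.5)$. Its disturbance $\varphi=0.01t+2\sin t$ has $L=2.01$. Since $2.5<5L/4=2.5125$, Proposition \ref{prop:cycle} shows that other disturbances of the same class sustain a periodic error under these gains. This does not conflict with the convergence observed there for one particular disturbance.

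Taking $D_m=9$, condition \eqref{eq:gains} holds with the same PI gains and $\lambda_3=5.2$. For known $D$, Theorem \ref{th:diff} gives the asymptotic rate $\mu\approx1.23\times10^{-3}$ without prior knowledge of $d$. The rate for $\norm\tu$ resulting from the estimate claimed in \cite{GOSP}, with known $d$, is $d/(2D^2)=2.5\times10^{-4}$. If it is only known that $9\le D\le11$, Theorem \ref{th:length} shows that no controller using $z$ alone guarantees asymptotic tracking of a ramp or a sinusoid, although any positive accuracy is attainable.

\section{CONCLUSIONS}\label{sec:concl}

With noise-free boundary data, exponential tracking under Lipschitz disturbances does not require prior knowledge of the diffusivity. The length plays a different role. For references whose derivative does not tend to zero, one sensor suffices exactly when the admissible lengths are isolated for each diffusivity, whereas a temporary second sensor handles the whole parameter rectangle. The underlying PI law with a discontinuous integral term reaches a sliding mode in finite time under \eqref{eq:gains}, and can fail for $\lambda_3\le5L/4$. The range $5/4<\lambda_3/L\le1+\pi/2$, the uniqueness of closed-loop solutions and the effect of persistent sensor noise are not settled here.

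\end{document}
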